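# Smallest Abductive Explanations for Bayesian Networks and their Approximability

Claude

*Autonomous unpublished manuscript*

## Abstract

An abductive explanation is a minimal set of observations that forces the prediction of a classifier. We study how close an efficient algorithm can get to a smallest one, for two-class Bayesian network classifiers with positive probability tables.

Suppose the network has no hidden nodes, and both the treewidth $w$ of its feature graph and the number of states are fixed. We find an explanation with at most $w+1$ observations more than the optimum. This takes polynomial time if the posterior of the predicted class exceeds $1/2$ by at least an inverse polynomial. For every $w\ge1$, an error of $w$ is NP-hard to achieve, already with three states. Without the conditions on the posterior and the number of states, we give a polynomial-time approximation scheme.

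Hidden nodes change the answer. For singly connected binary networks with unrestricted in-degree, no ratio below 2 is possible in quasi-polynomial time, unless all of NP can be solved in such time. A logarithmic ratio is possible in quasi-polynomial time.

# Chapter 1. Introduction

A doctor who wants to check a predicted diagnosis can ask which findings suffice to force it. There may be many inclusion-minimal answers, of very different sizes, and only a short one is easy to check.

Van ter Beek [1] formulates the problem of finding a smallest abductive explanation for a Bayesian network. He shows that it is co-NP-hard when inference itself is hard. He also gives an algorithm for certain singly connected binary networks, which takes exponential time in the worst case. This leaves open whether short explanations can be found in the networks where inference is easy.

For naive Bayes they can. Marques-Silva et al. [11] compute a smallest explanation by sorting, and ask which richer models also allow efficient explanations. We know of no efficient algorithm with a nontrivial guarantee on size for the next model in line, tree-augmented naive Bayes (TAN) [8].

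We give such guarantees for two-class networks with positive tables. Let OPT be the size of a smallest explanation.

**Without hidden nodes**, and with a feature graph of fixed treewidth $w\ge1$, we obtain matching bounds.

- Size $\mathrm{OPT}+w+1$ is achievable in polynomial time if the number of states is fixed and the prediction is at least inverse-polynomially far from a tie (Theorem 1). For TAN this is $\mathrm{OPT}+2$.
- Size $(1+\varepsilon)\mathrm{OPT}$ is achievable in polynomial time without these two conditions (Theorem 2).
- The term $w+1$ is optimal, already with three states. For predictions near a tie, no constant term is achievable unless $\mathrm P=\mathrm{NP}$ (Theorem 3).

The condition in Theorem 1 concerns only the case being explained. Other evidence may give posteriors arbitrarily close to $1/2$, and the explanation is still exactly valid.

**With hidden nodes**, we consider singly connected binary networks.

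- No ratio below 2 is achievable in quasi-polynomial time, unless NP has quasi-polynomial algorithms (Theorem 4). This holds for the upside-down trees of [1] with unrestricted in-degree, although explanations for these trees can be confirmed in polynomial time.
- A logarithmic ratio is achievable in quasi-polynomial time (Theorem 5).

Chapters 2 and 3 cover earlier work and notation. Chapter 4 treats networks without hidden nodes, and Chapter 5 treats singly connected networks.

# Chapter 2. Existing work

## 2.1 Explanation

Abductive explanations, also called PI-explanations, were introduced by Shih, Choi and Darwiche [16] and by Ignatiev et al. [10]. For Bayesian networks they can be obtained by compiling the classifier into a logical representation [16, 17], which can take exponential time. Barceló et al. [3] classify the exact minimum-size problem for decision diagrams, perceptrons and neural networks. The closest positive result to ours is the algorithm for naive Bayes in [11].

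Maximising a posterior over evidence is related to inference in credal networks. Fagiuoli and Zaffalon [6] solve that problem for singly connected binary networks by propagating intervals. Mauá et al. [12] show that it becomes NP-hard with one ternary variable. These results concern the analogue of confirming a given explanation, whereas we also have to choose the explanation.

## 2.2 Techniques

Dynamic programming over rounded tables is standard, and de Campos [5] uses it for MAP. By itself it yields only approximately valid explanations. Lemma 1.1 supplies the slack that makes them valid. It is a quantitative relative of the packing and covering argument for tree decompositions [15].

Theorem 2 cuts a decomposition at a set of nodes closed under lowest common ancestors, as in [7]. Theorem 4 uses low-degree extensions [2] and the set systems of Nisan and Wigderson [13].

# Chapter 3. Notation

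| Symbol | Meaning |
|---|---|
| $H$, $\pi$ | The binary hypothesis node and the predicted class. |
| $\boldsymbol E$, $n$ | The evidence nodes, also called features, and their number. |
| $\boldsymbol e$ | The observed assignment to $\boldsymbol E$. |
| $\Omega(X)$ | The set of assignments to the nodes $X$. |
| $N$ | The length of the input in bits. |
| $\psi(x)$ | The odds $\Pr(H\ne\pi,x)/\Pr(H=\pi,x)$, for $x\in\Omega(\boldsymbol E)$. |
| $B$ | The margin $-\log_2\psi(\boldsymbol e)$, assumed to be positive. |

Nodes outside $\boldsymbol E\cup\{H\}$ are **hidden**. All conditional probability tables (CPTs) are given explicitly and have positive rational entries. If $\Pr(H=\pi\mid\boldsymbol e)\ge\frac12+\beta$, then $B\ge4\beta$. Quasi-polynomial time means time $2^{(\log N)^{O(1)}}$.

A set $F\subseteq\boldsymbol E$ is **sufficient** if $\psi(x)<1$ for every $x$ that agrees with $\boldsymbol e$ on $F$. We say that the features in $F$ are **fixed**. An abductive explanation is an inclusion-minimal sufficient set.

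**Definition 3.1. Smallest abductive explanation**
**Instance:** A Bayesian network classifier, evidence $\boldsymbol e$ and its predicted class $\pi$.
**Output:** A sufficient set of minimum size. This size is denoted OPT.

In all networks below, sufficiency can be tested exactly in polynomial time. A sufficient set can therefore be reduced to an abductive explanation by trying to delete each feature in turn. So we only need to find small sufficient sets.

# Chapter 4. Networks without hidden nodes

## 4.1 Defining the problems

A family consists of a node and its parents. The **feature graph** joins two features if they occur together in a family that contains $H$. It is a subgraph of the moralized graph, and for TAN it is a tree. Let $w\ge1$ be a fixed bound on its treewidth.

Families without $H$ cancel from $\psi$. Hence
$$g(x):=\log_2\frac{\psi(x)}{\psi(\boldsymbol e)}=\sum_j g_j(x),$$
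where each $g_j$ depends on a clique of the feature graph and $g_j(\boldsymbol e)=0$.

For $F,U\subseteq\boldsymbol E$, let $\gamma_F(U)$ be the maximum of $g(x)$ over all $x$ that differ from $\boldsymbol e$ only on $U\setminus F$. It is nonnegative and increases with $U$. Write $\operatorname{gain}(F)=\gamma_F(\boldsymbol E)$. Then
$$F\text{ is sufficient}\iff\operatorname{gain}(F)<B.$$
The rational number $2^{\gamma_F(U)}$ can be computed by max-product propagation in time $N^{O(w)}$.

If $U$ and $U'$ are disjoint and have no edge between them, no term $g_j$ involves both. Therefore
$$\gamma_F(U\cup U')=\gamma_F(U)+\gamma_F(U').\tag{4.1}$$

We compute a rooted tree decomposition of width at most $w$, with $m=O(n)$ nodes and at most two children per node [4]. Let $D_t$ be the bag at node $t$. The **top** of a feature is the highest node whose bag contains it. Let $U_t$ consist of the features whose top lies in the subtree of $t$. Let $O_t$ consist of the features that occur in no bag of this subtree. The definition of a tree decomposition gives two facts:

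- $U_t$ and $O_t$ are disjoint and have no edge between them.
- $\boldsymbol E\setminus D_t$ is partitioned into $O_t$ and the sets $U_c$ for the children $c$ of $t$. There are no edges between these parts.

## 4.2 An additive approximation

**Theorem 1.** *Consider networks without hidden nodes, with a feature graph of treewidth at most $w$ and at most $s$ states per feature. For fixed $w$ and $s$, an abductive explanation of size at most $\mathrm{OPT}+w+1$ can be found in time $\big(N(1+1/B)\big)^{O(s^{w+1})}$.*

The gain of an optimal explanation can be exponentially close to $B$, so rounding can destroy its validity. The next lemma shows that fixing one more bag creates enough room.

**Lemma 1.1.** *For every $F$ there is a node $t$ with $\operatorname{gain}(F\cup D_t)\le(1-\frac1m)\operatorname{gain}(F)$.*

*Proof.* Put $\delta_t=\gamma_F(U_t)-\sum_c\gamma_F(U_c)$, summing over the children of $t$. The sum of all $\delta_t$ telescopes to $\operatorname{gain}(F)$. So some $t$ has $\delta_t\ge\operatorname{gain}(F)/m$. Applying (4.1) twice gives
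$$\operatorname{gain}(F\cup D_t)=\gamma_F(O_t)+\sum_c\gamma_F(U_c)=\gamma_F(O_t\cup U_t)-\delta_t\le\operatorname{gain}(F)-\delta_t.\qquad\blacksquare$$

*Proof of Theorem 1.*

**Algorithm:** Assign each term of $g$ to a bag that contains its features. Let $g_t$ be the sum of the terms assigned to $t$. Choose a power of two $\eta$ with $B/(16m^2)\le\eta\le B/(4m^2)$. By approximating logarithms, compute integer tables $\hat g_t$ with
$$g_t\le\eta\hat g_t\le g_t+2\eta.$$

For $F\subseteq U_t$, define its **profile** $u_t$, a vector indexed by $\sigma\in\Omega(D_t)$. The entry $u_t(\sigma)$ is the maximum of the sum of the rounded tables in the subtree of $t$. The maximum is over assignments that extend $\sigma$ and agree with $\boldsymbol e$ on $F$. It is $-\infty$ if $\sigma$ disagrees with $\boldsymbol e$ on $F\cap D_t$. Otherwise
$$u_t(\sigma)=\hat g_t(\sigma)+\sum_c\max\{u_c(\sigma'):\sigma'\text{ agrees with }\sigma\text{ on }D_c\cap D_t\},\tag{4.2}$$
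where $u_c$ is the profile of $F\cap U_c$.

Working upwards, store one smallest set for each attainable profile. At node $t$, do this by combining the sets stored at the children with every subset of $D_t\cap U_t$. By (4.2), this finds every attainable profile with its minimum size. At the root, test all stored sets exactly and return a smallest sufficient one.

**Polynomial:** The finite entries of a profile are integers of absolute value $O(N/\eta+m)$. A profile has at most $s^{w+1}$ entries, which gives the stated bound.

**Correctness:** Apply Lemma 1.1 to an optimal explanation. This gives a set $F'$ with $|F'|\le\mathrm{OPT}+w+1$ and $\operatorname{gain}(F')\le(1-\frac1m)B$. The root stores a set $F''$ with the same profile and $|F''|\le|F'|$. The root profile determines the maximum of $\sum_t\hat g_t$, so
$$\operatorname{gain}(F'')\le\operatorname{gain}(F')+2m\eta\le\Big(1-\frac1{2m}\Big)B<B.$$
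Thus $F''$ is sufficient. □

## 4.3 An approximation scheme

The next algorithm uses no rounding, so it needs no condition on the margin or the number of states.

**Theorem 2.** *Consider networks without hidden nodes, with a feature graph of fixed treewidth at most $w$. For $0<\varepsilon\le1$, an abductive explanation of size at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time $N^{O(w/\varepsilon)}$.*

*Proof.*

**Algorithm:** Let $r=\lceil2(w+1)/\varepsilon\rceil$. Working upwards, we compute a set $\operatorname{Best}(t,b)\subseteq U_t$ for every node $t$ and budget $0\le b\le n$. Larger budgets are treated as $n$. The candidates at $t$ are:

1. All subsets of $U_t$ with fewer than $r$ features.
2. All sets $(D_q\cap U_t)\cup A\cup\bigcup_c\operatorname{Best}(c,b_c)$. Here $q$ lies in the subtree of $t$, and $A\subseteq U_t\cap O_q$ has fewer than $r$ features. The union is over the children $c$ of $q$, with arbitrary budgets $b_c$.

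Among the candidates $F$ with $|F|\le b$, let $\operatorname{Best}(t,b)$ minimise $\gamma_F(U_t)$. Return a smallest sufficient set among those stored at the root.

**Polynomial:** There are $N^{O(r)}$ candidates, and each is evaluated in time $N^{O(w)}$.

**Correctness:** Let $F^*$ be optimal. Visit the nodes from the leaves upwards. Whenever $U_t$ contains at least $r$ uncharged features of $F^*$, mark $t$ and charge these features. Then close the set of marked nodes under lowest common ancestors, which at most doubles it.

At most $2\,\mathrm{OPT}/r$ nodes are now marked. Every connected set of unmarked nodes contains the tops of fewer than $r$ features of $F^*$.

Let $\mu_t$ be the number of marked nodes in the subtree of $t$, and put $b_t=|F^*\cap U_t|+(w+1)\mu_t$. We show by induction that
$$\gamma_{\operatorname{Best}(t,b_t)}(U_t)\le\gamma_{F^*}(U_t).$$

If $\mu_t=0$, then $F^*\cap U_t$ is a candidate of the first kind. Otherwise the subtree of $t$ has a marked node $q$ that is an ancestor of all its other marked nodes. The part of this subtree outside the subtree of $q$ is unmarked, and is connected or empty. So $A=F^*\cap U_t\cap O_q$ has fewer than $r$ features.

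Let $F$ be the candidate given by $q$, $A$ and the budgets $b_c$. It has at most $b_t$ features. By (4.1) and induction,
$$\gamma_F(U_t)=\gamma_F(U_t\cap O_q)+\sum_c\gamma_F(U_c)\le\gamma_{F^*}(U_t\cap O_q)+\sum_c\gamma_{F^*}(U_c)\le\gamma_{F^*}(U_t).$$
At the root this gives a sufficient set of size at most $\mathrm{OPT}+2(w+1)\mathrm{OPT}/r$. □

## 4.4 NP-hardness

**Theorem 3.** *For networks without hidden nodes and with at most three states per feature, the following tasks are NP-hard.*

*(a) For any fixed $w\ge1$: finding a sufficient set of size at most $\mathrm{OPT}+w$, when the feature graph has treewidth $w$ and $B\ge1$.*

*(b) For any fixed $0<\delta<1$: finding a sufficient set of size at most $\mathrm{OPT}+n^{1-\delta}$, when the feature graph is a forest and the margin is unrestricted.*

*Proof.*

**Transformation:** We reduce from Exact Cover by 3-Sets [9], with $3k$ elements and $q>k$ triples. Assign the first $3k$ primes to the elements. Let $P$ be their product, and let $a_j$ be the product for triple $j$. A set $S$ of triples is an exact cover if and only if $\prod_{j\in S}a_j=P$.

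We make $\ell$ disjoint **blocks**. Each has a feature $Z\in\{0,1,2\}$ and $q$ **items**. Item $j$ is a clique of $d$ binary features, one of which, $X_j$, is adjacent to $Z$. All observed values are 0.

Let $\varphi(x)$ be the product of the following factors. Each item with at least one feature equal to 1 contributes $M>1$. Each block also contributes
$$1,\qquad\frac{P}{\prod_{j:X_j=0}a_j},\qquad\text{or}\qquad\frac{P^{k-1}}{\prod_{j:X_j=0}(P/a_j)},$$
according to whether $Z$ is 0, 1 or 2. We construct a network with $\psi=\varphi/\Theta$. The numbers $\ell,d,M$ and $\Theta>1$ are chosen below.

Make $H$ a parent of every feature. Direct the edges from $Z$ to each $X_j$, and order each clique starting at $X_j$. Given $H=\pi$, the features are uniform. Given $H\ne\pi$, their distribution is proportional to $\varphi$, which factorises along these arcs. Set the prior odds to $\sum_x\varphi(x)/(\Theta|\Omega(\boldsymbol E)|)$. Then $\psi=\varphi/\Theta$ and $B=\log_2\Theta$.

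**Polynomial:** The number $d$ will be constant and $\ell$ polynomial. The CPTs and the prior are obtained by summing out one item at a time.

**Correctness:** Given $F$, call an item **closed** if all its features are fixed. Call a block **plain** if all its fixed features belong to closed items.

The function $\varphi$ is nondecreasing in each binary feature, and the blocks are maximised independently. A block whose set of closed items is $S$ contributes at least $M^{q-|S|}$ to the maximum. If the block is plain, it contributes exactly $M^{q-|S|}\tau_S$, where
$$\tau_S=\max\Big\{1,\ \frac{P}{\prod_{j\in S}a_j},\ \frac{P^{k-1}}{\prod_{j\in S}(P/a_j)}\Big\}.$$
If $S$ is an exact cover, then $\tau_S=1$.

Suppose instead that $|S|\le k$ and $S$ is not an exact cover. The two fractions have product $P^{k-|S|}\ge1$ and are not both 1, so one of them exceeds 1. It is a ratio of integers with numerator at most $P^k$, so
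$$\tau_S\ge1+P^{-k}.\tag{4.3}$$

*Part (a).* Take $d=w+1$, $M=2$, $\ell=(k+1)(w+1)$ and $\Theta=2^{\ell(q-k)}(1+P^{-k})$. If there is an exact cover, closing it in every block shows that $\mathrm{OPT}\le\ell k(w+1)$.

Suppose there is none, and that $F$ is sufficient with $|F|\le\ell k(w+1)+w$. Since $\Theta\le2^{\ell(q-k)+1}$, at least $\ell k$ items are closed. By the bound on $|F|$, exactly $\ell k$ items are closed and at most $w$ blocks are not plain. At most $\ell k/(k+1)=\ell-w-1$ blocks have more than $k$ closed items. So some plain block has at most $k$ closed items. By (4.3), the maximum of $\varphi$ is at least $\Theta$, a contradiction.

*Part (b).* Take $d=1$, $\ell=(q+1)^{\lceil2/\delta\rceil}$, $M=1+1/(2\ell qP^k)$ and $\Theta=M^{\ell(q-k)+1}$. Then $\Theta\le M^{\ell q}\le1+P^{-k}$. If there is an exact cover, then $\mathrm{OPT}\le\ell k$.

Suppose there is none, and let $F$ be sufficient. At least $\ell k$ items are closed. By (4.3), every plain block has at least $k+1$ closed items. If $Z$ is fixed in $u$ blocks, then
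$$|F|\ge\max\{\ell k+u,\ (\ell-u)(k+1)+u\}\ge\ell k+\frac{\ell}{k+1}.$$
Since $n=\ell(q+1)$, we have $\ell/(k+1)>n^{1-\delta}$.

In both parts, the size of the returned set decides the Exact Cover instance. □

# Chapter 5. Singly connected networks with hidden nodes

The algorithms of Chapter 4 cut the network by fixing a few features. Hidden nodes cannot be fixed, and we now show that this rules out an approximation scheme.

## 5.1 Complexity

Following [1], an **upside-down tree** is a singly connected network in which $H$ has no children, every other node has one child, and the features have no parents.

**Theorem 4.** *Let $\rho<2$. Suppose a quasi-polynomial algorithm finds a sufficient set of size at most $\rho\cdot\mathrm{OPT}$ in all upside-down trees with binary nodes, unrestricted in-degree and $B\ge1$. Then every problem in NP can be solved in quasi-polynomial time.*

The idea is to encode a solution of Subset Sum in an error-correcting code. Choosing one symbol of the codeword costs $p$ fixed features. When there is no solution, the prediction can only be forced by paying for about two symbols at almost every position.

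### 5.1.1 Gates

We describe the network as a tree of **gates** with rational values. All features are binary and have observed value 0.

A gate has a list of **forms**. At a bottom gate these are arbitrary functions of its own features. At any other gate they are affine functions of the values of its input gates. Some **selector bits** determine which form gives the value of the gate. Forms are repeated if necessary to make their number a power of two.

Each selector bit is the parity of $\Sigma$ private features, so a set with fewer than $\Sigma$ features leaves all selectors free. For such a set, let lo and hi denote the least and greatest value that a gate can take.

Such a tree becomes a Bayesian network as follows. Parities are computed by trees of XOR nodes. A gate with value $y$ becomes a node $V$ with
$$\Pr(V=1\mid x)=\tfrac12+\frac{y}{4\Lambda_V}.$$
To obtain the CPT of $V$, substitute $4\Lambda_{V'}(V'-\frac12)$ in each form for the value of each input gate $V'$. Choose $\Lambda_V\ge1$ to bound the absolute values that result. The displayed identity then follows by induction and linearity of expectation.

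The top gate becomes $H$, with $\pi=0$. A set is thus sufficient exactly when the top gate has $\mathrm{hi}<0$.

### 5.1.2 Packing polynomials into numbers

Take an instance of Subset Sum [9] with target $C\ge0$. After padding with zeros, its nonnegative integers are $c_u$ for $u\in\{0,1\}^h$, where $h\ge1$. Let $c(z)$ be the multilinear polynomial with these values. Fix a rational $0<\varepsilon<\frac12$ with $2-3\varepsilon>\rho$, and put
$$L=\lceil16(h+1)/\varepsilon\rceil,\quad R=(2L)^h,\quad D=(L!)^{4h},\quad K=(10L^4)^h,$$
$$A=D^4\Big(2^hKR\sum_uc_u+C+1\Big),\qquad Q(z,a)=A(a^2-a)^2+c(z)\,a.$$
Write $[L]=\{1,\dots,L\}$. Let $U\ge R$ be an integer bounding $|Q(z,a)|$ for $z\in[L]^h$ and integers $|a|\le R$. Put $T=2DKU+1$.

A string of digits $(d_0,\dots,d_J)$ has **value** $\sum_jd_jT^j$. Call the string **small** if its digits are multiples of $1/D$ with absolute value at most $KU$. Summing a geometric series gives two facts:

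- **(F1)** The value of a small string differs from $d_JT^J$ by less than $T^J/(2D)$.
- **(F2)** Small strings of the same length and value are equal.

Let $\mathcal P_i$ be the space of polynomials in $z_1,\dots,z_i$ of degree at most 4 in each variable. For a univariate polynomial $y$, define
$$\lambda_j(y)=y(j+1)\quad(0\le j\le3),\qquad\lambda_4(y)=y(0)+y(1).$$
These five numbers determine a polynomial of degree at most 4.

We give each pair $(f,g)\in\mathcal P_i^2$ a string of $2\cdot5^i$ digits. For $i=0$ it is $(f,g)$. For $i\ge1$ it is the concatenation of the strings of $(\lambda_jf,\lambda_jg)$ for $j=0,\dots,4$, where $\lambda_j$ acts on $z_i$. The string determines the pair, and its last digit is $\sum_{u\in\{0,1\}^i}g(u)$. Write $\langle f,g\rangle$ for its value.

Let $S\subseteq[L]$ have five elements. Lagrange interpolation gives $\lambda_j(y)=\sum_{s\in S}\kappa_{j,s}y(s)$, where each $\kappa_{j,s}$ is a multiple of $(L!)^{-4}$ and $|\kappa_{j,s}|\le2L^4$. Thus one interpolation step multiplies a bound on the digits by at most $10L^4$, and their common denominator by $(L!)^4$. By linearity,
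$$\langle f,g\rangle=\sum_{s\in S}k^S_s\,\big\langle f|_{z_i=s},\,g|_{z_i=s}\big\rangle,\qquad k_s^S=\sum_{j=0}^4\kappa_{j,s}T^{2j\cdot5^{i-1}}.\tag{5.1}$$
Each $k_s^S$ is the value of a nonzero small string, so $k_s^S\neq0$ by (F2).

### 5.1.3 The reduction

*Proof of Theorem 4.*

**Transformation:** We build gates called **dials**. There is one dial of height $i$ for each $(z_{i+1},\dots,z_h)\in[L]^{h-i}$. For $i\ge1$, its inputs are the $L$ dials obtained by also choosing $z_i$. Each height has an integer $W_i$, and for a dial of height $i$ we write
$$\alpha=\mathrm{hi}-W_i,\qquad\beta=\mathrm{lo}+W_i.$$
A dial represents a number $v$ when $\alpha=\beta=v$.

*Height 0.* Let $d=\lceil\log_2(2R+1)\rceil$, and let $p$ be the least prime that is at least $d/\varepsilon$. The dial at $z$ has $p^2$ features, indexed by $\mathbb F_p^2$. To the integers $a\in[-R,R]$ assign the graphs $S_a$ of distinct polynomials over $\mathbb F_p$ of degree less than $d$. Each $S_a$ has $p$ features, and any two together have at least $(2-\varepsilon)p$.

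Put $v_a=\langle a,Q(z,a)\rangle$, and let $W_0$ exceed every $|v_a|$ for every $z$. If $X$ is the set of features of the dial that equal 1, its two forms are
$$W_0+\min\{v_a:S_a\cap X=\emptyset\}\qquad\text{and}\qquad-W_0+\max\{v_a:S_a\cap X=\emptyset\}.$$
Here $\min\emptyset=W_0$ and $\max\emptyset=-W_0$. The first form is positive and increases with $X$. The second is negative and decreases with $X$. So for a fixed set $F$,
$$\alpha=\min\{v_a:S_a\subseteq F\},\qquad\beta=\max\{v_a:S_a\subseteq F\}.\tag{5.2}$$

*Height $i\ge1$.* Choose $W_i\ge W_{i-1}\max_S\sum_s|k^S_s|$. For every five-element set $S\subseteq[L]$, the dial has the two forms
$$\sum_{s\in S}k_s^Sy_s\ \pm\ \Big(W_i-W_{i-1}\sum_{s\in S}|k_s^S|\Big),$$
where $y_s$ is the value of input $s$. Then $\alpha=\max_S\alpha_S$ and $\beta=\min_S\beta_S$, with
$$\alpha_S=\sum_{k_s^S>0}k_s^S\alpha_s+\sum_{k_s^S<0}k_s^S\beta_s,\qquad\beta_S=\alpha_S-\sum_{s\in S}|k_s^S|(\alpha_s-\beta_s).\tag{5.3}$$

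*The top gate.* Its inputs $y_1,\dots,y_L$ are disjoint copies of the entire dial of height $h$. Put $J=2\cdot5^h-1$ and $C^\pm=(C\pm\frac1{2D})T^J$. The forms are
$$y_i-y_j-2W_h\quad(i\ne j),\qquad y_i-W_h-C^+,\qquad C^--y_i-W_h,$$
each decreased by $1/(4D)$. One more form, chosen when all selector bits are 0, is the constant $-\Lambda_H$. This gives $\Pr(H=1\mid\boldsymbol e)=1/4$. Finally, let $\Sigma=2pL^{h+1}$.

The values of the displayed forms are multiples of $1/(2D)$. So a set with fewer than $\Sigma$ features is sufficient exactly when the copies satisfy
$$\alpha_i\le\beta_j\quad(i\neq j),\qquad\alpha_i\le C^+,\qquad\beta_i\ge C^-.\tag{5.4}$$
Also, every posterior differs from $1/2$ by at least $1/(16D\Lambda_H)$. We can therefore make the XOR tables positive by a small perturbation that changes no prediction and keeps $B\ge1$.

**Quasi-polynomial:** The number $h$ is logarithmic in the size of the instance. Moreover $L=O(h)$ and $p=O(h\log(h+1))$. There are $L^{O(h)}$ nodes, each with $O(p^2+L)$ parents. All numbers can be chosen with polynomially many bits.

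**Correctness:** We use three lemmas.

**Lemma 4.1.** *If the Subset Sum instance has a solution, then $\mathrm{OPT}\le pL^{h+1}$.*

*Proof.* Let $f$ be the multilinear extension of the indicator vector of a solution. Let $g=Q(z,f(z))$, which lies in $\mathcal P_h$. For $z\in[L]^h$, the number $f(z)$ is an integer of absolute value at most $R$. Fix $S_{f(z)}$ at every dial of height 0, in all $L$ copies.

By (5.1)–(5.3) and induction, every copy has $\alpha=\beta=\langle f,g\rangle$. The string of $(f,g)$ arises by $h$ interpolation steps from integers bounded by $U$, so it is small. Its last digit is $C$. Now (F1) gives (5.4). ■

Let $|F|<\Sigma$. Call a dial of height $i$ **cheap** if $F$ contains fewer than $(2-\varepsilon)p(L-16)^i$ features below it.

**Lemma 4.2.** *A cheap dial of height $i$ has $\alpha\ge\beta$. If $\alpha=\beta$, this number equals $\langle f,g\rangle$ for a pair in $\mathcal P_i^2$ with the following properties.*

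- *The identity $g=Q(z,f)$ holds, with $z_{i+1},\dots,z_h$ set to the coordinates of the dial.*
- *All digits are multiples of $(L!)^{-4i}$ with absolute value at most $U(10L^4)^i$.*
- *The digits that come from $f$ have absolute value at most $R(10L^4)^i$.*

*Proof.* At height 0, the set $F$ contains at most one $S_a$, and the claim follows from (5.2).

At height $i\ge1$, fewer than $L-16$ inputs are not cheap, so at least 17 are cheap. For every set $S$ of five cheap inputs, induction and (5.3) give $\alpha\ge\alpha_S\ge\beta_S\ge\beta$.

Suppose that $\alpha=\beta$. Since no $k_s^S$ is zero, every cheap input has $\alpha_s=\beta_s=\langle f_s,g_s\rangle$ for a pair as in the lemma. For each set $S$ of five cheap inputs, interpolate these pairs in the variable $z_i$. The resulting pair satisfies the claims about digits, so its string is small. By (5.1), its value is $\alpha_S=\alpha$. By (F2), all choices of $S$ give the same pair $(f,g)$.

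This pair restricts to $(f_s,g_s)$ at every cheap $s$. So $g-Q(z,f)$ vanishes at 17 values of $z_i$. Its degree in $z_i$ is at most 16, so it is zero. ■

**Lemma 4.3.** *If $\mathrm{OPT}<(2-3\varepsilon)pL^{h+1}$, then the Subset Sum instance has a solution.*

*Proof.* By the choice of $L$, we have $(L-16)^{h+1}\ge(1-\varepsilon)L^{h+1}$. Hence an optimal explanation has fewer than $(2-\varepsilon)p(L-16)^{h+1}$ features, and at least two copies $i\ne j$ are cheap. By (5.4) and Lemma 4.2,
$$\alpha_i\le\beta_j\le\alpha_j\le\beta_i\le\alpha_i.$$
So $\alpha_i=\beta_i=\langle f,g\rangle\in[C^-,C^+]$ for a pair as in Lemma 4.2. By (F1), its last digit differs from $C$ by less than $1/D$, and therefore equals $C$. That is,
$$\sum_{u\in\{0,1\}^h}\Big(A\big(f(u)^2-f(u)\big)^2+c_uf(u)\Big)=C.$$

Evaluation at 1 is $\lambda_0$, and evaluation at 0 is $\lambda_4-\lambda_0$. So each $f(u)$ is a multiple of $1/D$ with $|f(u)|\le2^hKR$. If some $f(u)$ were neither 0 nor 1, the sum would be at least
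$$AD^{-4}-2^hKR\sum_uc_u=C+1.$$
Hence every $f(u)$ is 0 or 1, and $\sum_uc_uf(u)=C$. ■

By Lemmas 4.1 and 4.3, an algorithm with ratio $\rho<2-3\varepsilon$ decides Subset Sum. □

## 5.2 Algorithm

**Theorem 5.** *In a singly connected binary network with node set $\boldsymbol V$, an abductive explanation of size $O(\log|\boldsymbol V|)\cdot\mathrm{OPT}$ can be found in time $N^{O(\log^2N)}$.*

Direct Pearl's message passing [14] towards $H$, and multiply messages about the same variable two at a time. This gives a rooted tree with $\nu=O(|\boldsymbol V|)$ nodes. Each node has $O(\log N)$ inputs, because CPTs are explicit. It outputs a nonzero vector $(m_0,m_1)\ge0$, by a map with nonnegative coefficients that is linear in each input. Each feature enters at one leaf, as an indicator vector.

Since the CPTs are positive, each node is of one of two kinds. A **sharp** node always outputs a multiple of an indicator vector. A **soft** node always outputs a positive vector.

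The **value** of a message is $m_1/(m_0+m_1)$. At the root this is $\Pr(H\ne\pi\mid x)$. There is a polynomial $\kappa=\kappa(N)$ such that all values arising from evidence have denominator at most $2^\kappa$. Distinct such values differ by at least $2^{-2\kappa}$.

Given a fixed set, the **interval** of a node runs from its least to its greatest attainable value. Each attainable message is a nonnegative combination of the two extreme ones. So the interval of a node is found by trying the endpoints of its inputs, as in [6]. Smaller input intervals give a smaller output interval. In particular, sufficiency can be tested in polynomial time.

A **piece** is a subtree from which at most one lower subtree, its **hole**, has been removed. When treating a piece, we regard the fixed features inside the hole as given. For a set $F$ of features in the piece, let $I(F)=[\mathrm{lo}(F),\mathrm{hi}(F)]$ be the interval at the top of the piece. For a budget $b$, put
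$$h^*=\min_{|F|\le b}\mathrm{hi}(F).$$

**Lemma 5.1.** *Given a set $G$ of features in the piece, we can compute in time $N^{O(\log N)}$ a set $G^+\supseteq G$ with at most $b$ additional features and the following property. If $\mathrm{hi}(G)>h^*$, then $\mathrm{hi}(G^+)-h^*\le\frac12(\mathrm{hi}(G)-h^*)$.*

*Proof.* We propagate intervals for supersets of $G$, rounding outwards at each soft node. Put $\delta=1/(8\nu)$.

At a soft node, let $v$ be the message at the upper endpoint under $G$, scaled so that its entries sum to 1. The upper endpoint to be rounded is proportional to $(1,0)+\theta v$ for some $\theta\in(0,\infty]$, where $\infty$ stands for $v$ itself. This endpoint is at least the value under $\boldsymbol e$, so $\theta\ge2^{-\kappa}$. Round $\theta$ to $\infty$ if $\theta>2^{3\kappa}/\delta$, and otherwise up to a power of $1+\delta$. Treat lower endpoints symmetrically, using $(0,1)$.

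Rounded intervals contain the true ones and lie inside those of $G$. Each node has polynomially many of them. Working upwards, keep a smallest set of additional features for each rounded interval. This takes time $N^{O(\log N)}$. At the top, choose the least upper endpoint that is attainable with at most $b$ additions.

To bound this endpoint, take $F$ attaining $h^*$ and consider $G\cup F$. Apply its at most $2\nu$ roundings one by one, from the leaves upwards. Let $\Delta$ be $\mathrm{hi}(G)$ minus the current upper endpoint at the top. Initially $\Delta\ge\mathrm{hi}(G)-h^*$.

When a node is rounded, none of its ancestors has been rounded yet. Fix endpoints for all other inputs along its path to the top. The top message is then a nonnegative linear image of the endpoint being rounded. There are two cases.

- If $\theta$ grows by a factor at most $1+\delta$, the new top value is a convex combination of the old one and the value of the image of $v$. The latter has weight at most $\delta$ and is at most $\mathrm{hi}(G)$.
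- If $\theta$ is rounded to $\infty$, then $\theta v\le(1,0)+\theta v\le(1+2^\kappa/\theta)\theta v$ entrywise. So the top value changes by at most $2^\kappa/\theta\le\delta2^{-2\kappa}$.

Each rounding thus leaves at least $(1-\delta)\Delta-\delta2^{-2\kappa}$. In the end
$$\Delta\ge\tfrac34(\mathrm{hi}(G)-h^*)-\tfrac142^{-2\kappa}\ge\tfrac12(\mathrm{hi}(G)-h^*).\qquad\blacksquare$$

A list of sets **covers** budget $b$ if, for every $F$ with $|F|\le b$, some $G$ in the list has $I(G)\subseteq I(F)$.

**Lemma 5.2.** *From a list that covers $b$, we can compute a list of at most $2\kappa+1$ sets that also covers $b$. Each new set is an old one with at most $b$ features added.*

*Proof.* Repeat the following $2\kappa+1$ times, or until the old list is empty. Choose a remaining set $G$ with the greatest $\mathrm{lo}(G)$ and output $G^+$. Then delete every remaining $G'$ with $\mathrm{hi}(G')\ge\mathrm{hi}(G^+)$.

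Every deleted set satisfies $I(G^+)\subseteq I(G')$. It remains to consider a set $F$ covered by some $G'$ that is never deleted. By Lemma 5.1, the excess $\mathrm{hi}(G^+)-h^*$ at least halves in each round while it is positive. A positive excess is at least $2^{-2\kappa}$, so some output has $\mathrm{hi}(G^+)\le h^*\le\mathrm{hi}(F)$. This output also has $\mathrm{lo}(G^+)\ge\mathrm{lo}(G')\ge\mathrm{lo}(F)$. ■

*Proof of Theorem 5.*

**Algorithm:** We compute a covering list for a piece and a budget $b$ recursively. For an empty piece, return the empty set. For a single feature, fix it if $b\ge1$.

Otherwise, let $q$ be the lowest node whose subtree contains more than half of the piece. If there is a hole, choose $q$ in this way among the ancestors of the hole. The inputs of $q$ give lower pieces. The part above $q$ is an upper piece, whose hole is the subtree of $q$.

Try every division of $b$ among these pieces. Compute the lists of the lower pieces. For every combination of their members, compute the list of the upper piece with those features given. Collect all resulting unions and apply Lemma 5.2.

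Run this on the whole tree for $b=0,\dots,n$, and return a smallest sufficient set found.

**Quasi-polynomial:** If the piece has no hole, all new pieces have at most half its size. If it has a hole, the only possible exception is a piece without a hole. So the recursion has depth $O(\log\nu)$. Each call does $N^{O(\log N)}$ work and makes $N^{O(\log N)}$ further calls.

**Correctness:** Given $F$ with $|F|\le b$, divide the budget as $F$ does. Replace its part in each lower piece by a covering set. This can only shrink the interval at $q$. Then replace its part in the upper piece by a covering set. The result has an interval inside $I(F)$, so the collected list covers $b$.

If the sets returned for the smaller pieces have size at most $j$ times their budgets, their unions have size at most $jb$. Lemma 5.2 adds at most $b$ features. So all sets for the whole tree have size $O(b\log\nu)$. For $b=\mathrm{OPT}$, one of them is sufficient. □

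## 5.3 An overview of complexities

| Networks | Achievable size | Hard to achieve |
|---|---|---|
| Naive Bayes | OPT [11] | |
| No hidden nodes, fixed $w\ge1$, fixed $s\ge3$, $B\ge1/\mathrm{poly}(N)$ | $\mathrm{OPT}+w+1$ | $\mathrm{OPT}+w$ |
| No hidden nodes, fixed $w\ge1$ | $(1+\varepsilon)\mathrm{OPT}$ | $\mathrm{OPT}+n^{1-\delta}$ |
| Singly connected, binary, unrestricted in-degree | $O(\log\lvert\boldsymbol V\rvert)\cdot\mathrm{OPT}$ | $(2-\varepsilon)\mathrm{OPT}$ |

Table 5.1: Results for two classes and positive CPTs. The first three rows concern polynomial time, with lower bounds assuming $\mathrm P\ne\mathrm{NP}$. The last row concerns quasi-polynomial time, with a lower bound assuming that NP cannot be solved in such time.

# Chapter 6. Conclusion

In networks of bounded treewidth without hidden nodes, nearly smallest abductive explanations can be found efficiently. With a fixed number of states and an inverse-polynomial margin, the additive error is at most the size of one bag. From three states on, this is the best possible unless $\mathrm P=\mathrm{NP}$. Binary hidden nodes rule out such guarantees even in a tree, unless NP has quasi-polynomial algorithms.

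Several questions remain. We have not closed the gap between the ratios 2 and $O(\log|\boldsymbol V|)$ for singly connected networks. The reduction in Theorem 4 uses nodes with many parents, so an approximation scheme may exist for bounded in-degree. Theorem 3 uses ternary features, so a smaller additive error may be possible when all features are binary. Finally, our algorithms have large exponents and have not been implemented.
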